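\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tR}{\widetilde{R}}

\title{The Price of Feedback in Forecasting\\ Point Processes on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hawkes process feeds its own output back into its rate, and it never shows which event caused which. We determine what these two features cost a forecaster that must compete, on arbitrary continuous-time event records, with the best network and influence functions in a given class. For linear networks with bounded mean cascade size, they cost only a constant factor. For \emph{every} such class, the minimax regret on $N$ events among $p$ actors has the order of $\log\binom{N+p}{p}$ plus the regret of a Poisson problem in which there is no feedback and all parents are revealed. The constants depend only on the bound on the mean cascade size. We assume no smoothness, convexity, finite memory, or bound on the rates. For nonlinear networks with inhibition, bounded rates and finite memory, we prove a similar equivalence when the actors have a refractory period. Without one, feedback multiplies the regret up to time $T$ by at most $O(\log T/\log\log T)$, and some classes attain this factor.
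\end{abstract}

\section{Introduction}
Many data streams record only who acted and when. Earlier events change the rate of later ones, and the shape of this influence is rarely known in advance:
\begin{itemize}
\item {\bf Social networks:} a post may draw responses within seconds or after days \cite{ZZS};
\item {\bf Neural networks:} a spike may excite a neuron at one delay and inhibit it at another \cite{Pillow};
\item {\bf Seismological networks:} aftershocks come in intense bursts with slowly decaying tails \cite{Ogata}.
\end{itemize}
The Hawkes process \cite{Hawkes} and its nonlinear version \cite{BM} are the standard models for such data.

Hall and Willett \cite{HW} proposed to treat the Hawkes model as a class of competitors, and asked for forecasts that remain reliable when the model or its influence function is wrong. For an unknown network they proved a regret bound of order $\sqrt T$, multiplied by one plus the comparator's deviation from the assumed dynamics. Their result uses discretized time, bounded activity and a known exponential influence function. If the best influence function differs from the assumed one, the deviation typically grows linearly and the bound becomes vacuous. Yang, Etesami, He and Kiyavash \cite{YEHK} allow influence functions in a reproducing kernel Hilbert space. They obtain logarithmic regret, again under bounded activity, for a discretized loss that includes a norm penalty in every round. Batch theory \cite{HRR,DRR,SRR} gives nonparametric rates under stochastic assumptions. None of these works identifies the best possible regret.

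Three difficulties stand in the way:
\begin{itemize}
\item[(a)] the covariates of the model are the past events, so an adversary controls them as well as the outcomes;
\item[(b)] the parent of an event is hidden, so the likelihood couples all edges and delays that lead to the same actor;
\item[(c)] activity may be unbounded and rates may approach zero, so the loss is neither bounded nor Lipschitz.
\end{itemize}
General bounds for the logarithmic loss handle (a) through worst-case or sequential entropies \cite{CBL,JPR}, and the exact value is a worst case over trees of covariates \cite{LAR}. These quantities can far exceed their counterparts for independent data. Thresholds, for example, have logarithmic regret with independent covariates and linear regret with adversarial ones. Smoothed analysis closes this gap by requiring random covariates \cite{BHS}, an assumption that we do not make.

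We show that for Hawkes networks the adversarial problem reduces to one with independent data, whatever the class of influence functions. Theorem~\ref{thm:lin} does this for linear networks of any size. Theorems~\ref{thm:non} and~\ref{thm:sharp} do it for nonlinear networks and determine the largest possible loss in the reduction. One consequence concerns the model of \cite{HW}. Not knowing the influence function costs, in order of magnitude, exactly the regret of predicting $N$ independent delays.

The proofs build on several earlier ideas. The branching representation is due to Hawkes and Oakes \cite{HO}, and it underlies EM estimation \cite{VS}. Expanding a product of sums to reduce a worst-case problem to an independent one is the device behind universal portfolios \cite{OC}. Our nonlinear forecaster uses random playout \cite{RSS} with Poisson perturbations, as in \cite{HHSY,BHS}. The split into a global cover and local widths follows Mourtada's analysis of Gaussian regret \cite{Mourtada}. To our knowledge, the two-sided reductions and the sharp factor $\log T/\log\log T$ are new.

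Section~\ref{sec:prob} describes the models, and Section~\ref{sec:online} reviews regret under the logarithmic loss. Section~\ref{sec:bench} defines the Poisson problems. Section~\ref{sec:alg} presents the forecasters and the main theorems, and Section~\ref{sec:comp} comments on computation. The appendices contain the proofs and a notation legend.

\section{Problem Formulation}\label{sec:prob}
A \emph{record} on $(0,T]$ is a finite sequence $x=\{(k_n,\tau_n)\}$ with actors $k_n\in[p]=\{1,\dots,p\}$ and times $0<\tau_1<\tau_2<\dots\le T$. We write $|\cdot|$ for the number of points in a configuration, and also for the sum of the entries of a nonnegative vector or matrix.

A \emph{forecaster} is a measurable rule that computes rates $\lambda_i(t)\ge0$ from the events strictly before $t$. Its loss is
\[
L_T(\lambda)=\sum_{i=1}^p\int_0^T\lambda_i(t)\,dt-\sum_n\log\lambda_{k_n}(\tau_n).
\]
The function $e^{-L_T(\lambda)}$ is the sub-probability density of the point process with conditional intensity $\lambda$, with respect to Lebesgue measure on records. Conversely, every nonexplosive point process that is absolutely continuous on finite horizons has a conditional intensity, and its densities are of this form \cite[Sections 7.2--7.3]{DVJ}.

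\emph{Linear networks.} Let $\Phi$ be any nonempty class of matrices $\phi=(\phi_{ij})$ of integrable functions $(0,\infty)\to[0,\infty)$. The comparators are
\begin{equation}\label{eq:lin}
\lambda_i^{\mu,\phi}(t)=\mu_i+\sum_{\tau_n<t}\phi_{i,k_n}(t-\tau_n),\qquad \mu\in[0,\infty)^p,\quad\phi\in\Phi .
\end{equation}
Put $W_{ij}=\int\phi_{ij}$ and $w_j=\sum_iW_{ij}$.

The process \eqref{eq:lin} has the following representation \cite{HO}. Immigrants arrive as Poisson processes with rates $\mu_i$. Each event of actor $j$ independently receives a \emph{brood}, which is a Poisson set of pairs $(i,u)$ with intensity $\phi_{ij}(u)$. Each pair produces an event of actor $i$ after delay $u$. An immigrant together with all its descendants is a \emph{cascade}. Our only assumption is that cascades have mean size at most $K$:
\begin{equation}\label{eq:K}
\sum_{m\ge0}\sum_i(W^m)_{ij}\le K\qquad\text{for all }j\in[p],\ \phi\in\Phi .
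\end{equation}
This implies $K\geq1$ and $w_j\le K$. It holds whenever all $w_j\le1-1/K$.

\emph{Nonlinear networks.} Fix links $\psi_i:\mathbb R\to[\lmin,\lmax]$ with $\lmin>0$. Each link is nondecreasing and Lipschitz, with slope bounded away from zero on $[-1,1]$. Logistic links with a positive floor qualify, as do affine links that are clipped only outside $[-1,1]$. Fix also a refractory period $\Delta\in[0,1)$. Now let $\Phi$ be any nonempty class of matrices of measurable functions $(0,1]\to[-1,1]$. The comparators are
\begin{equation}\label{eq:non}
\lambda_i^\phi(t)=\psi_i\Big(\sum_{t-1\le\tau_n<t}\phi_{i,k_n}(t-\tau_n)\Big),
\end{equation}
except that $\lambda_i^\phi(t)=0$ when $i$ is \emph{refractory}, meaning that it has an event in $[t-\Delta,t)$. Taking $\Delta>0$ is a continuous-time form of the bounded activity assumed in \cite{HW}. Taking $\Delta=0$ imposes no restriction.

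{\bf We seek the order of the minimax regret for an arbitrary class $\Phi$, with no assumption on how the record was produced.}

\section{Online Learning with the Logarithmic Loss}\label{sec:online}
\begin{definition}[Regret]
A forecaster $\hat\lambda$ has regret at most $R$ on a set of records if, for each comparator $\lambda$, we have $L_T(\hat\lambda)\le L_T(\lambda)+R$ for Lebesgue-almost every record in the set. The minimax regret is the infimum of such $R$ over all forecasters.
\end{definition}
Null sets are ignored because densities are defined only up to them; compare \cite[Remark 2.1]{Mourtada}.

For \eqref{eq:lin}, let $R_N(\Phi)$ be the supremum over $T$ of the minimax regret on records in $(0,T]$ with at most $N$ events. For \eqref{eq:non}, let $\tR_T(\Phi)$ be the minimax regret on all records in $(0,T]$.

Let $\cP$ be a family of finite measures with densities relative to a common $\sigma$-finite measure. Write $S(\cP)$ for the mass of its \emph{envelope}, the least measure $Q$ such that $P\le Q$ for all $P\in\cP$. By Shtarkov's argument \cite{Shtarkov}, the minimax regret is $\log S(\cP)$, where $\cP$ consists of the comparators' laws restricted to the allowed records. Indeed, regret $R$ makes $e^{R-L_T(\hat\lambda)}$ an upper bound for all their densities, and the normalized envelope attains $\log S(\cP)$.

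The following properties are standard. Part (ii) is the data processing inequality for maximal leakage \cite{IWK}.

\begin{lemma}\label{lem:S}
(i) $S(\cP)$ is the supremum, over finite subfamilies, of the integral of the largest density.

(ii) If each member of $\cP'$ is at most $c$ times the image of a member of $\cP$ under one fixed randomized map, then $S(\cP')\le cS(\cP)$.

(iii) $S$ is subadditive under unions and submultiplicative under products.

(iv) If $\cP$ contains $M$ probability laws whose pairwise affinities $\int\sqrt{dP\,dP'}$ are at most $1/(2M)$, then $S(\cP)\ge M/2$.
\end{lemma}

\section{Poisson Benchmarks}\label{sec:bench}
Write $\Pi(g)$ for the law of a Poisson process with intensity $g$, and $\Pi(g)|_{\le M}$ for its restriction to configurations of at most $M$ points. In both benchmarks a point is a triple $(i,j,u)$. It says that actor $i$ responded to actor $j$ after delay $u$. The points have no effect on one another.

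\subsection{Linear networks}
For exposures $a\in[0,\infty)^p$, let $(a\phi)(i,j,u)=a_j\phi_{ij}(u)$. For integer $a$, the law $\Pi(a\phi)$ describes $a_j$ independent broods of each actor $j$, pooled together. Define
\[
\rho(a,M)=\log S\{\Pi(a\phi)|_{\le M}:\phi\in\Phi\},\qquad
\rho_N(\Phi)=\sup_{|a|\le N}\rho(a,N),\qquad b_N=\log\binom{N+p}{p}.
\]
Taking $a=0$ shows that $\rho_N\ge0$. The sequence $b_N$ is increasing and subadditive. For $N\geq1$ it is at least each of
\[
\log(N+1),\quad\log(p+1),\quad p\log(1+N/p),\quad N\log(1+p/N).
\]

\subsection{Nonlinear networks}
Let $\cY$ be the set of $(i,j,u)\in[p]^2\times(0,1]$ such that $i\ne j$ or $u>\Delta$. The response to a single isolated event is $g_\phi(i,j,u)=\psi_i(\phi_{ij}(u))$ on $\cY$. Define
\[
\sigma_T(\Phi)=\log S\{\Pi(Tg_\phi):\phi\in\Phi\}.
\]

Both benchmarks are stable under constant changes of the sample size.

\begin{lemma}\label{lem:split}
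For integers $d,M\ge1$,
\[
\rho(da,dM)\le d\,\rho(a,M)+d\log(dM+1).
\]
The function $\sigma_T$ is nondecreasing and subadditive in $T$, and $0\le\sigma_T\le p^2\lmax T$.
\end{lemma}

\section{Proposed Algorithms and Minimax Regret}\label{sec:alg}
\subsection{Linear networks}
Algorithm~\ref{alg:lin} draws a supply of broods from the minimax solution of the Poisson problem and grows a branching process from them. It forecasts with the conditional intensity of that process. It uses $d=\lceil2K\rceil+1$ and the following weights on $n\in\{0,1,\dots\}^p$, which sum to one:
\[
\pi(n)=\Big[(|n|+1)(|n|+2)\tbinom{|n|+p-1}{p-1}\Big]^{-1}.
\]

\begin{algorithm}[h]
\caption{Branching forecaster}\label{alg:lin}
\begin{algorithmic}[1]
\STATE Draw $n$ from $\pi$, and draw $l\in\mathbb Z$ with probability proportional to $1/(1+l^2)$.
\STATE Draw independent exponential variables $\mu_j$ of mean $2^l$, and Poisson immigrants with these rates.
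\STATE Draw $y$ from the normalized envelope of $\{\Pi(n\phi)|_{\le d|n|}:\phi\in\Phi\}$. If the envelope has infinite mass, let $y$ be empty.
\STATE Place each point $(i,j,u)$ of $y$ in one of $n_j$ broods of actor $j$, uniformly and independently.
\STATE Process events in chronological order. Give the $m$th event of actor $j$ the $m$th brood of that actor if $m\le n_j$, and no children otherwise.
\STATE Forecast with the conditional intensity of the point process defined by lines 1--5.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Minimax regret of linear networks]\label{thm:lin}
There are constants $c,C>0$, depending only on $K$, such that for every $p\ge1$, every $N\ge4$ and every class $\Phi$ satisfying \eqref{eq:K},
\[
c\,\big(\rho_N(\Phi)+b_N\big)\le R_N(\Phi)\le C\,\big(\rho_N(\Phi)+b_N\big).
\]
Algorithm~\ref{alg:lin}, which knows neither $N$ nor $T$, has regret at most $C(\rho_N+b_N)+2\log(1+|\log T|)$ on records in $(0,T]$ with at most $N$ events. Both upper bounds hold under the weaker condition $\max_jw_j\le K$.
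\end{theorem}

The term $b_N$ is the cost of learning the baseline rates. The theorem allows $\rho_N=\infty$, and the upper bounds cover critical and supercritical networks. The lower bound uses long horizons, on which cascades separate. Theorem~\ref{thm:non} below treats rates that stay bounded away from zero.

Consider now the model $\phi_{ij}=W_{ij}h$ of \cite{HW}. Let $W$ range over a set $\cW$ satisfying \eqref{eq:K}, and let $h$ range over a nonempty class $\cH$ of probability densities. Write $R_N(\cW,\cH)$ for its minimax regret. The classical regret for $N$ independent observations from $\cH$ is
\[
r_N(\cH)=\log S\{h^{\otimes N}:h\in\cH\}.
\]

\begin{corollary}[Cost of an unknown influence function]\label{cor:main}
Let $N\geq4$, and suppose that some $W\in\cW$ has a column sum of at least $1/2$. For any fixed density $h_0$, with constants depending only on $K$,
\[
R_N(\cW,\cH)\asymp R_N(\cW,\{h_0\})+r_N(\cH).
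\]
In particular, the following hold with absolute constants.
\begin{itemize}
\item[(a)] If $\cW=\{W\ge0:\max_jw_j\le1/2\}$ and $N\ge2p^2$, then $R_N\asymp p^2\log(N/p^2)+r_N(\cH)$.
\item[(b)] If, in (a), each edge has its own $h_{ij}\in\cH$, then $R_N\asymp p^2\big(\log(N/p^2)+r_{\lceil N/p^2\rceil}(\cH)\big)$.
\item[(c)] If $\cW=\{W\ge0:\sum_{ij}W_{ij}\le1/2\}$ and $p\le N\le p^3$, then $R_N\asymp\sqrt{Np}+r_N(\cH)$.
\end{itemize}
\end{corollary}

The next lemma evaluates $r_N$ for the shapes considered in \cite{HW}. Its estimates are of a familiar kind, and we prove them for completeness.

\begin{lemma}\label{lem:ex}
For exponential, delayed exponential or rectangular densities with parameters in a compact range, $r_N=O(\log N)$. For the class of all nonincreasing densities on $(0,1]$ bounded by $2$, and for large $N$,
\[
cN^{1/3}\le r_N\le CN^{1/3}\log^{2/3}N .
\]
\end{lemma}

Thus an unknown decay rate, delay or window length does not change the order of the regret. An arbitrary bounded nonincreasing influence function on every edge leads to regret $p^{4/3}N^{1/3}$, up to a logarithmic factor.

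\subsection{Nonlinear networks}
With inhibition or saturation, independent broods are no longer available. We use monotonicity in their place. Put $f_\phi=\log g_\phi$. By the assumptions on the links, there is a constant $\beta$ with the following property. If $i$ is not refractory and $[t-1,t)$ contains at most $\kappa$ events, then
\begin{equation}\label{eq:mono}
\log\lambda_i^\phi(t)-\log\lambda_i^{\phi'}(t)\le\beta\kappa\max_{t-1\le\tau_n<t}(f_\phi-f_{\phi'})_+(i,k_n,t-\tau_n),
\end{equation}
where an empty maximum is zero. Indeed, $\log\psi_i$ is nondecreasing and Lipschitz, and its inverse on $\log\psi_i([-1,1])$ is Lipschitz.

Call $t$ \emph{crowded} if $[t-1,t)$ contains more than $\kappa$ events. Let $A_\phi(t)$ be the log-likelihood of $\phi$ accumulated over the uncrowded times up to $t$. Set $B=\log(\lmax/\lmin)$ and $\omega=\lmax e^B$. For a record with at most $N$ events, define an intensity on $\cY$ by
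\[
m_t(i,j,u)=\omega\big(N-\#\{n:k_n=j,\ \tau_n+u\le t\}\big)\ge0 .
\]
This measures how often the delay $u$ can still occur. The adversary chooses the event times, but each event passes through each delay only once.

Let $Z_t\sim\Pi(m_t)$, let $\gamma_\phi$ be independent standard normal variables, and fix $\varepsilon>0$. The perturbed log-likelihood is
\begin{equation}\label{eq:X}
X_\phi(t)=A_\phi(t)+\beta\kappa\int f_\phi\,d(Z_t-m_t)+\varepsilon\gamma_\phi .
\end{equation}

\begin{algorithm}[h]
\caption{Playout forecaster for a finite class $\Psi$}\label{alg:non}
\begin{algorithmic}[1]
\STATE If $i$ is refractory, set $\hat\lambda_i(t)=0$.
\STATE Otherwise, if $t$ is crowded or more than $N$ events have occurred, set $\hat\lambda_i(t)=\lmin$.
\STATE Otherwise, set $\log\hat\lambda_i(t)=\E\big[\max_{\phi\in\Psi}\big(X_\phi(t-)+\log\lambda_i^\phi(t)\big)-\max_{\phi\in\Psi}X_\phi(t-)\big]$.
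\end{algorithmic}
\end{algorithm}

The rates of Algorithm~\ref{alg:non} never exceed $\lmax$. Its regret is governed by the one-sided Poisson width
\[
G_\Psi(m)=\E\max_{\phi\in\Psi}\int f_\phi\,d(Z-m),\qquad Z\sim\Pi(m).
\]
For nonlinear networks, all constants depend only on $p$, $\Delta$ and the links.

\begin{lemma}\label{lem:play}
Consider a record that respects the refractory period and has at most $N$ events, of which $H$ occur at crowded times. For every $\phi\in\Psi$, Algorithm~\ref{alg:non} satisfies
\[
L_T(\hat\lambda)-L_T(\lambda^\phi)\le\beta\kappa\,G_\Psi(\omega N)+BH+\varepsilon\,\E\max_{\phi'\in\Psi}\gamma_{\phi'} .
\]
\end{lemma}

The width of a whole class can be much larger than $\sigma_T$. We therefore apply Lemma~\ref{lem:play} to small pieces of the class.

\begin{lemma}\label{lem:loc}
Every finite subclass of $\Phi$ can be partitioned into at most $2e^{\sigma_T}$ sets $\Psi$, each with $G_\Psi(T\lmin)\le C(\sigma_T+1)$.
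\end{lemma}

\begin{theorem}[Minimax regret of nonlinear networks]\label{thm:non}
Let $\Gamma(z)=\log(z+16)/\log\log(z+16)$. For every class $\Phi$ and every $T\ge1$,
\[
c\,\sigma_T-C\ \le\ \tR_T\ \le\ C(\sigma_T+1)\times
\begin{cases}1,&\Delta>0,\\ \Gamma\big(T/(\sigma_T+1)\big),&\Delta=0.\end{cases}
\]
In both cases, $\tR_T=o(T)$ if and only if $\sigma_T=o(T)$.
\end{theorem}

The extra factor for $\Delta=0$ is necessary. A burst of $\kappa$ events creates about $\kappa^2/2$ delays with only $\kappa-1$ degrees of freedom, and a class can exploit this dependence.

\begin{theorem}[The factor is sharp]\label{thm:sharp}
Let $p=1$ and $\Delta=0$, and fix any link as in Section~\ref{sec:prob}. For every sufficiently large $T$ there is a class $\Phi$ with
\[
\sigma_T(\Phi)\asymp\sqrt T\qquad\text{and}\qquad\tR_T(\Phi)\asymp\sqrt T\,\frac{\log T}{\log\log T}.
\]
\end{theorem}

\section{Computational Complexity}\label{sec:comp}
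Our results are information-theoretic. Evaluating the intensity in Algorithm~\ref{alg:lin} involves a sum over genealogies. Algorithm~\ref{alg:non} requires maximizing perturbed likelihoods, and the proof of Theorem~\ref{thm:non} applies it to as many as $2e^{\sigma_T}$ subclasses in order to bound the envelope. We do not claim polynomial running time for either procedure. The theorems give the regret against which streaming methods such as those of \cite{HW,YEHK} can be measured.

\section{Conclusion}
For any class of influence functions, the difficulty of forecasting a Hawkes network can be read off from a Poisson problem. For linear networks with bounded mean cascade size, and for nonlinear networks with a refractory period, feedback and hidden parents change the regret only by a constant factor. For the remaining nonlinear networks considered here, the worst-case factor is $\log T/\log\log T$. We leave open efficient forecasters with these guarantees, and a similar characterization for networks that change over time.

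\appendices

\section{Proofs of Lemmas \ref{lem:S} and \ref{lem:split}}
The density of the envelope is the essential supremum of the densities in $\cP$. This is attained along a countable subfamily, so monotone convergence gives (i). For (ii) and (iii), take images, sums and products of envelopes. For (iv), let $q_1,\dots,q_M$ be the densities. Since $P_k(q_l\ge q_k)\le\int\sqrt{q_kq_l}$, the disjoint sets $\{q_k>\max_{l\ne k}q_l\}$ have $P_k$-probability at least $1/2$.

For Lemma~\ref{lem:split}, superpose $d$ independent copies of $\Pi(a\phi)$. Given a superposition with $m\le dM$ points, the sizes of the copies are multinomial with equal probabilities. There are at most $(m+1)^d$ size vectors, and a balanced one is the most likely. Hence all sizes are at most $M$ with conditional probability at least $(dM+1)^{-d}$. So $\Pi(da\phi)|_{\le dM}$ is at most $(dM+1)^d$ times the image of $(\Pi(a\phi)|_{\le M})^{\otimes d}$, and Lemma~\ref{lem:S} gives the first claim.

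Thinning and superposition give the monotonicity and subadditivity of $\sigma_T$. On $m$-point configurations the envelope has mass at most $(p^2\lmax T)^m/m!$, which gives the upper bound on $\sigma_T$. \qed

We will also use the following consequence of $m!\ge(m/e)^m$:
\begin{equation}\label{eq:tail}
\sum_{m>e^2z}z^m/m!\le\sum_{m\ge1}e^{-m}<1\qquad(z>0).
\end{equation}

\section{Proof of Theorem \ref{thm:lin}: Upper Bounds}
Fix $T$, $N$, a comparator $(\mu,\phi)$ with law $P$, and a vector $n$ with $|n|\le N$. Let $E$ be a Borel set of records in which each actor $j$ has exactly $n_j$ events. Let $F$ be the output of lines 4--5 of Algorithm~\ref{alg:lin}, restricted to $(0,T]$.

\emph{Simulating the comparator.} Let $\Prob$ be the law under which the immigrants have rates $\mu$ and, independently, $y\sim\Pi(n\phi)$. Line 4 then produces independent broods with the correct laws. With an unlimited supply of broods, line 5 would produce the Hawkes process, because each brood is independent of all that precedes its use. The limited and unlimited simulations agree up to and including the first event that makes some count exceed $n_j$. Hence $P(E)=\Prob(F\in E)$.

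\emph{Unobserved children.} On $\{F\in E\}$ all broods have been used by time $T$. At most $|n|$ points of $y$ yield children by time $T$. The remaining points have no effect on $F$. Given $F$, their number is Poisson with mean at most $K|n|$. By Markov's inequality it is at most $2K|n|$ with probability at least $1/2$. Therefore
\begin{equation}\label{eq:up1}
P(E)\le2\,\Prob\big(F\in E,\ |y|\le d|n|\big).
\end{equation}

\emph{Immigrants.} Choose $l$ so that $s=2^lT\in[N/p,2N/p)$. Consider immigrants in $(0,T]$ with counts $m_j$, where $|m|\le N$. Their density under $\Prob$ is $\prod_j\mu_j^{m_j}e^{-\mu_jT}\le\prod_jm_j!\,T^{-m_j}$. Their density under line 2 is $\prod_j2^{-l}m_j!\,(T+2^{-l})^{-m_j-1}$. The ratio of the two is at most
\[
(1+s)^p(1+1/s)^N\le(1+2N/p)^p(1+p/N)^N\le e^{3b_N}.
\]

\emph{Changing the law.} Let $Q_{n,l}$ be the law of $F$ under Algorithm~\ref{alg:lin}, given $n$ and $l$. Replacing the laws of the immigrants and of $y$ in \eqref{eq:up1} gives
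\[
P(E)\le2\exp\big(\rho(n,d|n|)+3b_N\big)\,Q_{n,l}(E).
\]
By Lemma~\ref{lem:split},
\[
\rho(n,d|n|)\le\rho(n,dN)\le d\rho_N+d\log(dN+1)\le d\rho_N+Cb_N.
\]
Mixing over $n$ costs $-\log\pi(n)\le Cb_N$.

The mixture is nonexplosive. It is also absolutely continuous: for each of the countably many genealogies, the event times are an invertible triangular linear function of the immigrant times and delays that were used. So it has a conditional intensity.

If $N$ and $T$ are known, we fix $l$ as above and obtain $R_N\le C(\rho_N+b_N)$. Otherwise we mix over $l$. Since $|l|\le1+\log_2(Np)+|\log_2T|$, this adds at most
\[
\log\big(4(1+l^2)\big)\le Cb_N+2\log(1+|\log T|).
\]
Only the condition $w_j\le K$ was used. \qed

\section{Proof of Theorem \ref{thm:lin}: Lower Bound}
\emph{Separating cascades.} For $\nu\in[0,\infty)^p$, let $\cC(\nu,\phi)$ be the law of a collection of independent cascades, of which a Poisson$(\nu_j)$ number start at actor $j$. A cascade is described by its actors and by its event times relative to the first event.

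Take $\mu=\nu/T$ and let $T\to\infty$. Cascades are almost surely finite, their laws do not depend on $T$, and their starting times are uniform on $(0,T]$. So cutting the record at all gaps longer than $\sqrt T$ recovers the complete cascades with probability tending to one. For finite families, $S$ is continuous in total variation. Lemma~\ref{lem:S}(i)--(ii) therefore gives
\begin{equation}\label{eq:casc}
e^{R_N}\ge S\big\{\cC(\nu,\phi)|_{\text{total size}\le N}:\ \nu\in[0,\infty)^p,\ \phi\in\Phi\big\}.
\end{equation}

\emph{The baseline term.} Fix $\phi$. The choice $\nu=0$ gives the empty collection. The $j$th unit vector gives a single event of actor $j$ with probability $e^{-1-w_j}$. Hence
\begin{equation}\label{eq:single}
R_N\ge\log(1+pe^{-K-1})\ge e^{-K-1}\log(1+p).
\end{equation}
If $N<2K$, this already gives $R_N\ge cb_N$.

Otherwise put $N_0=\lfloor N/(2K)\rfloor$. Let $s(m)=m^me^{-m}/m!$, so that $s(0)=1$ and $s(m)\ge1/(e\sqrt m)$ for $m\geq1$. In particular,
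\begin{equation}\label{eq:s}
\sum_{m=0}^Ls(m)\ge1+\sqrt L/e .
\end{equation}
Let $\nu$ be an integer vector with $|\nu|\le N_0$. The numbers of cascades equal $\nu$ with probability $\prod_js(\nu_j)$. Given this, the total size is at most $N$ with probability at least $1/2$, by \eqref{eq:K}. Thus
\[
2e^{R_N}\ge\sum_{|\nu|\le N_0}\prod_js(\nu_j).
\]

Let $q=\min(p,N_0)$ and $L=\lfloor\max(p,N_0)/q\rfloor$. We claim that the sum is at least $(1+\sqrt L/e)^q$. If $p\le N_0$, restrict it to $\nu_j\le L$ and use \eqref{eq:s}. If $p>N_0$, take $N_0$ disjoint groups of $L$ actors and allow at most one cascade in each group. On the other hand, $b_{N_0}\le q\log(e(L+2))$ and $b_N\le Cb_{N_0}$. Absorbing $\log2$ by means of \eqref{eq:single}, we obtain
\begin{equation}\label{eq:base}
R_N\ge c\,b_N .
\end{equation}

\emph{The Poisson term.} Let $J=\lceil N/p\rceil$ and $\varepsilon=K/J$. Partition $\Phi$ into at most $J^p$ cells indexed by $v\in\{\varepsilon,2\varepsilon,\dots,K\}^p$, so that $v_i-\varepsilon\le w_i\le v_i$ on cell $v$. Note that
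\[
p\log J\le b_N,\qquad \varepsilon N\le K\min(N,p)\le2Kb_N.
\]
Set $D=\lceil8Ke^{2K}\rceil$ and $M=\lfloor N/4\rfloor$. Take any $a$ with $|a|\le N/D$, and put $\nu=e^{2K}a$.

A cascade of size two is a triple $(i,j,u)$. It arises when the immigrant has exactly one child and that child has none. These triples therefore form a Poisson process with intensity $\nu_j\phi_{ij}(u)e^{-w_j-w_i}$. On cell $v$, keep each triple with probability $e^{v_i+v_j-2K}$, and discard all other cascades. This map is the same for every $\phi$ in the cell.

The kept triples are Poisson with an intensity between $a\phi$ and $e^{2\varepsilon}a\phi$. Its excess over $a\phi$ has mass at most $2\varepsilon e^{2K}K|a|\le\varepsilon N/2$. So their law is at least $e^{-\varepsilon N/2}\Pi(a\phi)$.

The discarded cascades are independent of the kept ones, and their mean total size is at most $K|\nu|\le N/4$. With probability at least $1/2$ their total size is at most $N/2$, which leaves room for $M$ kept pairs. Apply Lemma~\ref{lem:S}(ii) and \eqref{eq:casc} to each cell, and sum over the cells. This gives
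\[
\rho(a,M)\le R_N+p\log J+\varepsilon N/2+\log2\le R_N+Cb_N .
\]
Since $DM\ge N$, Lemma~\ref{lem:split} yields $\rho_N\le DR_N+Cb_N$. Together with \eqref{eq:base}, this proves $\rho_N+b_N\le CR_N$. \qed

\section{Proofs of Corollary \ref{cor:main} and Lemma \ref{lem:ex}}
Write $\Poi(m;z)=z^me^{-z}/m!$. Given the matrix $y$ of counts on the edges, the delays are independent with density $h$. Hence
\begin{equation}\label{eq:fact}
e^{\rho(a,N)}=\sum_{|y|\le N}e^{r_{|y|}}\sup_{W\in\cW}\prod_{i,j}\Poi(y_{ij};a_jW_{ij}).
\end{equation}
By Lemma~\ref{lem:S}, $r_m$ is nonnegative, nondecreasing and subadditive. Let $\rho_N^0$ be the value of $\rho_N$ for $\cH=\{h_0\}$. Then $\rho_N^0\le\rho_N\le\rho_N^0+r_N$.

Take a matrix with $w_j\ge1/2$, put $m=\lfloor N/2\rfloor$, and expose only actor $j$, with $a_j=m/w_j\le N$. The terms with $|y|=m$ give $\rho_N\ge r_m+\log s(m)\ge r_N/3-Cb_N$. Theorem~\ref{thm:lin} now proves the first claim.

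(a) Counting the matrices $y$ gives $\rho_N^0\le\log\binom{N+p^2}{p^2}\le Cp^2\log(N/p^2)$, and $b_N$ obeys the same bound. Conversely, let $L=\lfloor N/(2p^2)\rfloor$ and $a_j=N/p$. If all $y_{ij}\le L$, then $W_{ij}=y_{ij}/a_j$ is admissible. So \eqref{eq:s} gives $\rho_N^0\ge p^2\log(1+\sqrt L/e)$.

(b) Here $\sum_{ij}r_{y_{ij}}$ replaces $r_{|y|}$ in \eqref{eq:fact}. With $m=\lceil N/p^2\rceil$, this sum is at most $\sum_{ij}\lceil y_{ij}/m\rceil r_m\le2p^2r_m$. Conversely, the term $y_{ij}\equiv L$ gives $\rho_N\ge p^2(r_L+\log s(L))$, and $r_m\le4r_L$. Combine these bounds with $\rho_N\geq\rho_N^0$ and (a).

(c) For $z>0$ we have $\Poi(m;a_jW_{ij})\le e^{zW_{ij}}(a_j/(a_j+z))^m$. Summing over all $y$ shows that
\[
\rho_N^0\le z/2+\sup_{|a|\leq N}\,p\sum_j\log(1+a_j/z)\le z/2+pN/z.
\]
Take $z=\sqrt{Np}$, and note that $b_N\le p\log(e(1+N/p))\le C\sqrt{Np}$.

Conversely, give exposure $N/q$ to each of $q=\lfloor\sqrt{N/p}\rfloor\leq p$ actors, and choose $\lfloor qp/2\rfloor$ entries in their columns. For every zero-one matrix $y$ supported on these entries, $W=yq/N$ is admissible. Hence $\rho_N^0\ge\lfloor qp/2\rfloor\log(1+1/e)\ge c\sqrt{Np}$. \qed

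\emph{Proof of Lemma~\ref{lem:ex}.} In the parametric cases, round the parameters to a grid of spacing $1/N$, each occurrence in the direction that increases $h$. Each density is then bounded by one of $N^{O(1)}$ functions of mass $1+O(1/N)$. So $r_N=O(\log N)$.

For nonincreasing $h$ we use unbiased rounding, a device that also appears in the analysis of dynamic regret \cite{Wang}. Let $\varepsilon\le1$ and let $U$ be uniform on $[0,1]$. On $(0,1]$ put
\[
z=\sqrt h/\varepsilon,\qquad Y=\lfloor z+U\rfloor,\qquad g=\varepsilon^2(Y^2+2).
\]
Then $\E g\le h+3\varepsilon^2$. We claim also that $\E\log g\ge\log h$. This is clear where $z<1$. Where $m=\lfloor z\rfloor\ge1$, linear interpolation gives $\E\log Y^2\ge\log z^2-1/(4m^2)$, while $\log(1+2/Y^2)\ge1/(3m^2)$.

Move each jump of $g$ to the next multiple of $1/N$ on its right. The result $\bar g\geq g$ is one of at most $(N+1)^{C/\varepsilon}$ functions, and $\E\int\bar g\le1+3\varepsilon^2+C/N$. Therefore
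\[
\sum_{n=1}^N\log h(u_n)\le\E\sum_{n=1}^N\log\frac{\bar g(u_n)}{\int\bar g}+3N\varepsilon^2+C .
\]
Bounding the expectation by a maximum over $\bar g$ gives $r_N\le C\varepsilon^{-1}\log(N+1)+3N\varepsilon^2+C$. Take $\varepsilon^3=\log(N+1)/N$.

For the lower bound, consider the nonincreasing densities
\[
h_v(u)=\tfrac32-u+v_{\lceil mu\rceil}\frac{\sin(2\pi mu)}{2\pi m},\qquad v\in\{0,1\}^m.
\]
For $m\geq8$, the Gilbert--Varshamov bound provides at least $2^{m/8}$ vectors at mutual Hamming distance at least $m/8$. The $N$-fold products of their densities have affinities at most $e^{-cN/m^2}$. Lemma~\ref{lem:S}(iv) applies with $m=\lfloor c'N^{1/3}\rfloor$. \qed

\section{Proof of Lemma \ref{lem:play}}
Fix the record and put $V(t)=\E\max_\phi X_\phi(t)$. The perturbations in \eqref{eq:X} have mean zero, so
\begin{equation}\label{eq:ends}
V(T)\ge\max_\phi A_\phi(T),\qquad V(0)\le\beta\kappa\,G_\Psi(\omega N)+\varepsilon\,\E\max_\phi\gamma_\phi .
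\end{equation}
The law of $Z_t$ varies continuously with $t$. So $V$ jumps only at uncrowded events, and by line 3 the jump there is $\log\hat\lambda_{k_n}(\tau_n)$.

\emph{The drift of $V$.} Let $\hat\phi$ be the almost surely unique maximizer of $X(t)$. For a vector $v=(v_\phi)_{\phi\in\Psi}$ define
\[
D(v)=\max_\phi(X_\phi+v_\phi)-X_{\hat\phi}-v_{\hat\phi}\ \ge0 .
\]
Write $y_{i,n}(s)=(i,k_n,s-\tau_n)$. For each $i$ and $n$, run an independent Poisson clock of rate $\omega$ during the times $s$ at which $y_{i,n}(s)\in\cY$. We may realize $Z_t$ as $Z_T$ together with the points $y_{i,n}(s)$ for all rings $s\in(t,T]$. Read backwards in time, the middle term of \eqref{eq:X} is then a compensated jump process with bounded jumps and rates.

The map $v\mapsto\E\max_\phi(v_\phi+\varepsilon\gamma_\phi)$ is smooth, and its gradient is the law of the maximizer. By Dynkin's formula, $V$ is absolutely continuous between events, and for almost every $t$,
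\begin{equation}\label{eq:drift}
V'(t)=-\one\{t\text{ uncrowded}\}\sum_i\E\lambda_i^{\hat\phi}(t)-\omega\sum_{i,n:\,y_{i,n}(t)\in\cY}\E D\big(\beta\kappa f(y_{i,n}(t))\big).
\end{equation}
Here $f(y)=(f_\phi(y))_{\phi\in\Psi}$. In particular, $V'\le0$ at crowded times.

\emph{Comparison with the forecast.} Let $t$ be uncrowded and let $i$ be nonrefractory. Then $y_{i,n}(t)\in\cY$ for every event $n$ in $[t-1,t)$. Put $v_\phi=\log\lambda_i^\phi(t)$. We claim that
\begin{equation}\label{eq:contr}
D(v)\le\sum_{t-1\le\tau_n<t}D\big(\beta\kappa f(y_{i,n}(t))\big).
\end{equation}
Let $\phi$ maximize $X+v$. If $v_\phi\le v_{\hat\phi}$, then $D(v)=0$. Otherwise \eqref{eq:mono} gives an $n$ with $v_\phi-v_{\hat\phi}\le\beta\kappa(f_\phi-f_{\hat\phi})(y_{i,n}(t))$. Adding $X_\phi-X_{\hat\phi}$ to both sides proves \eqref{eq:contr}.

By line 3, $\log\hat\lambda_i(t)=\E v_{\hat\phi}+\E D(v)$. Since $0\le D(v)\le B$, Jensen's inequality gives
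\[
\hat\lambda_i(t)\le\E\lambda_i^{\hat\phi}(t)\cdot\big(1+e^B\E D(v)\big)\le\E\lambda_i^{\hat\phi}(t)+\omega\,\E D(v).
\]
Together with \eqref{eq:drift} and \eqref{eq:contr}, this shows that $V'(t)\le-\sum_i\hat\lambda_i(t)$ at almost every uncrowded time.

Thus $V(T)-V(0)$ is at most the forecaster's log-likelihood over the uncrowded times. By \eqref{eq:ends}, its regret over those times is at most $V(0)$. At crowded times $\hat\lambda_i\le\lambda_i^\phi$, and each event adds at most $B$ to the regret. \qed

\section{Proof of Lemma \ref{lem:loc}}
Write $\sigma=\sigma_T(\Phi)$ and $\delta(\phi,\phi')=T\int(\sqrt{g_\phi}-\sqrt{g_{\phi'}})^2$. The affinity of $\Pi(Tg_\phi)$ and $\Pi(Tg_{\phi'})$ is $e^{-\delta/2}$.

Suppose that $M=\lfloor2e^\sigma\rfloor+1\le3e^\sigma$ members had pairwise $\delta>2\sigma+2\log6$. Lemma~\ref{lem:S}(iv) would give $e^\sigma\ge M/2$, which is false. So a maximal separated set has at most $2e^\sigma$ members. It yields a partition into sets $\Psi$, each with a center $\phi_0$ such that $\delta(\phi,\phi_0)\le2\sigma+2\log6$ on $\Psi$.

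Let $Z\sim\Pi(Tg_{\phi_0})$. The log-likelihood ratio of $\phi$ to $\phi_0$ is
\[
\Lambda_\phi=\int(f_\phi-f_{\phi_0})\,d(Z-Tg_{\phi_0})-T\int\Big(g_\phi-g_{\phi_0}-g_{\phi_0}\log\frac{g_\phi}{g_{\phi_0}}\Big).
\]
The subtracted term is at most $C\delta(\phi,\phi_0)$, because all intensities lie in $[\lmin,\lmax]$. By Jensen's inequality,
\[
\sigma\ge\log\E\max_{\phi\in\Psi}e^{\Lambda_\phi}\ge\E\max_{\phi\in\Psi}\Lambda_\phi\ge G_\Psi(Tg_{\phi_0})-C(\sigma+1).
\]
Finally, $G_\Psi(m)$ is nondecreasing in $m$, since increasing $m$ adds independent centered noise inside a maximum. So $G_\Psi(T\lmin)\le G_\Psi(Tg_{\phi_0})$. \qed

\section{Proof of Theorem \ref{thm:non}}
\emph{Upper bound.} By Lemma~\ref{lem:S}(i), it suffices to bound the envelope of a finite subclass. Put $N=\lceil e^2p\lmax T\rceil$. On records with $m$ events the envelope has mass at most $(p\lmax T)^m/m!$. By \eqref{eq:tail}, records with more than $N$ events contribute at most $1$.

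Take the partition of Lemma~\ref{lem:loc}. The width is subadditive in the intensity, so each cell has $G_\Psi(\omega N)\le C(\sigma_T+1)$. By Lemma~\ref{lem:play} with $\varepsilon$ small, the envelope of a cell has mass at most
\[
e^{C\kappa(\sigma_T+1)}\,\widehat\E\,e^{BH}
\]
on records with at most $N$ events. Here $\widehat\E$ refers to the point process whose intensity is given by Algorithm~\ref{alg:non}.

If $\Delta>0$, take $\kappa=p\lceil1/\Delta\rceil$. Then $H=0$, and summing over the cells proves the bound.

If $\Delta=0$, let $\xi_m$ be the number of events in $(m-1,m]$. A crowded event in this interval requires $\max(\xi_{m-1},\xi_m)>\kappa/2$. Hence
\[
H\le2\sum_m\xi_m\one\{\xi_m>\kappa/2\}.
\]
The forecaster's process is a thinning of a Poisson process of rate $p\lmax$. For a Poisson variable $\xi$ with this mean, $\E[e^{2B\xi};\,\xi>\kappa/2]\le\kappa^{-\kappa/4}$ once $\kappa$ exceeds a constant. So $\widehat\E\,e^{BH}\le\exp(\lceil T\rceil\kappa^{-\kappa/4})$. Summing over the cells gives
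\[
\tR_T\le C\kappa(\sigma_T+1)+2T\kappa^{-\kappa/4}.
\]
Take $\kappa=\lceil C'\,\Gamma(T/(\sigma_T+1))\rceil$ with $C'$ large. The last term is then at most $2(\sigma_T+1)$.

\emph{Lower bound.} We extract from the record $s$ independent copies of $\Pi(g_\phi(\cdot,j,\cdot))$ for each $j$, by a rule that does not depend on $\phi$. Their union $y$ has law $\Pi(sg_\phi)$.

The copies are read one after another, each in order of increasing delay. A \emph{query} $(j,v)$ asks for the first point of the current copy with delay greater than $v$, or for the answer that there is none. Each copy starts with $v=0$, and $v$ is then the delay of the last point found. Reading all copies takes $ps+|y|$ queries.

Divide time into blocks $(t_0,t_0+3]$. Call a block \emph{usable} for the pending query $(j,v)$ if the following three conditions hold:
\begin{itemize}
\item there is no event in $(t_0,t_0+1]$;
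\item the next event is by actor $j$, at a time $\tau\le t_0+2$;
\item there is no event in $(\tau,\tau+v]$.
\end{itemize}
Given any past, a block is usable with probability at least $c_0=\lmin e^{-3p\lmax}$.

In a usable block, the rates from time $\tau+v$ until the next event or time $\tau+1$ are $g_\phi(i,j,t-\tau)$ on $\cY$, and zero off $\cY$. So the first event in $(\tau+v,\tau+1]$, or its absence, has exactly the law of the answer to the query, whatever the past. We take it as the answer.

Consequently the Hawkes process can be generated by drawing all the copies first. We read the answers from them in usable blocks, and use fresh randomness at all other times. Given the copies, each block is still usable with conditional probability at least $c_0$ while a query is pending.

Put $s=\lfloor cT\rfloor$ and $M=\lceil e^2p^2\lmax s\rceil$. For small $c$ and large $T$ we have $s\ge1$ and $ps+M\le c_0\lfloor T/3\rfloor/2$. Compare the number of usable blocks with a binomial variable and apply Chebyshev's inequality. Given any copies with $|y|\le M$, all queries are answered by time $T$ with probability at least $1/2$.

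Lemma~\ref{lem:S}(ii) now bounds the envelope of $\{\Pi(sg_\phi)|_{\le M}\}$ by $2e^{\tR_T}$. By \eqref{eq:tail}, larger configurations contribute at most $1$. Hence $\sigma_s\le\tR_T+\log3$, and Lemma~\ref{lem:split} gives $\sigma_T\le C(\tR_T+1)$. For bounded $T$ the claim follows from $\sigma_T\le p^2\lmax T$.

The last statement of the theorem follows because $\Gamma(z)/z\to0$ as $z\to\infty$. \qed

\section{Proof of Theorem \ref{thm:sharp}}
Let $m=\lfloor\sqrt T\rfloor$ and $\kappa=\lfloor\log T/(4\log\log T)\rfloor$. Choose $m$ sets of $\kappa$ rational numbers each, and a rational $\eta\in(0,\eta_0]$. Let $E$ be the set of $u\in(0,1]$ within $\eta$ of the distance between two distinct numbers in the same set. The class $\Phi$ consists of all resulting functions $\phi=\kappa^{-1}\one_E$. It is countable, and $\eta_0$ is chosen below.

\emph{The Hawkes regret.} Under the Poisson process of rate $\psi(0)$, a unit interval contains at least $\kappa$ events with probability at least $T^{-1/3}$, for large $T$. So with probability at least $1/2$, there are $m$ disjoint unit intervals that each contain at least $\kappa$ events.

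For such a record, select $\kappa$ events in each of these intervals. Let the $m$ sets approximate their times to within $\eta/3$. At the $l$th selected event of an interval, the argument of $\psi$ is at least $(l-1)/\kappa$. At every event it is nonnegative. Hence the sum of the log-rates exceeds that of the Poisson process by at least $cm\kappa$. The excess of the integrated rate tends to zero as $\eta\to0$. Therefore
\[
\tR_T\ge cm\kappa-\log2\qquad\text{for every }\eta_0>0.
\]

\emph{The Poisson regret.} Let $Z\sim\Pi(T\psi(0))$ on $(0,1]$. The likelihood ratio of $\Pi(Tg_\phi)$ to this law is at most $e^{CZ(E)/\kappa}$.

Suppose that $Z(E)>m(\kappa-1)$. Then one of the $m$ sets accounts for at least $\kappa$ points of $Z$. Represent each of these points by an edge joining the two numbers whose distance it approximates. A multigraph with $\kappa$ vertices and $\kappa$ edges contains a cycle. So a nonempty signed sum of distinct points of $Z$ has absolute value at most $\kappa\eta_0$.

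For almost every $Z$, this is impossible once $\eta_0$ is small enough. By dominated convergence, with dominating function $e^{C|Z|}$,
\[
\limsup_{\eta_0\to0}\ \E\sup_Ee^{CZ(E)/\kappa}\le e^{Cm}.
\]
We can thus choose $\eta_0$ so that $\sigma_T\le Cm+1$.

Theorem~\ref{thm:non} gives $\tR_T\le C(\sigma_T+1)\Gamma(T)$. This supplies the two remaining bounds, $\sigma_T\ge c\sqrt T$ and $\tR_T\le C\sqrt T\,\Gamma(T)$. \qed

\section{Notation Legend}
\begin{center}
\begin{tabular}{ll}
Symbol & Meaning\\\hline
$p,\ N,\ T$ & Number of actors, bound on the number of events, horizon\\
$\phi,\ \Phi$ & Matrix of influence functions, and a class of such matrices\\
$W,\ w_j,\ K$ & Edge weights, column sums, bound on the mean cascade size\\
$\psi_i,\ \Delta$ & Link function and refractory period\\
$S,\ \Pi(g)$ & Mass of the envelope, Poisson law with intensity $g$\\
$R_N,\ \tR_T$ & Minimax regrets of linear and nonlinear networks\\
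$\rho_N,\ \sigma_T$ & The corresponding Poisson benchmarks\\
$b_N,\ r_N$ & $\log\binom{N+p}{p}$, and the regret for $N$ independent delays\\
$G_\Psi$ & One-sided Poisson width of $\Psi$
\end{tabular}
\end{center}

\end{document}
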